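# Nonlinear Canonical Correlation Analysis by Loss Minimization Requires Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that learning the features of nonlinear canonical correlation analysis (CCA) by minimizing per-sample losses forces one to learn the distribution of the data. If a finite sequence of such minimizations is $\epsilon$-suboptimal for top-$k$ CCA on every distribution, then its minimizers determine the marginal distribution to within $\sqrt{\rho_k+\epsilon}$ in total variation, where $\rho_k$ is the $k$-th canonical correlation. If the losses are given by formulas and their bias vanishes for almost every distribution as a hyperparameter grows, then the minimizers asymptotically determine the marginal to within $\rho_k/(1-\rho_k)$ in $\chi^2$-divergence. Neither bound depends on the number of parameters or of possible inputs. A single exact loss with $m$ parameters determines the exact probability of all but $8m/n+8$ of the $n$ inputs. Conversely, one density model is enough to write CCA as a single per-sample loss.

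## 1 Introduction

Nonlinear CCA looks for the features that two views of the same object have most in common. Let $x,y\in\{1,\dots,n\}$ be exchangeable views, such as two random augmentations of one image, with unknown joint distribution $P$ and common marginal $p$. The task is to find $f:\{1,\dots,n\}\to\mathbb R^k$ that solves

$$\text{maximize }\ \mathbb E[f(x)^\top f(y)]\quad\text{subject to}\quad \mathbb E[f(x)]=0,\quad \mathbb E[f(x)f(x)^\top]=I_k. \tag{1}$$

This is the population problem behind deep CCA [2] and spectral self-supervised learning [15]. The number $n$ of possible inputs should be thought of as enormous.

Arora, Marinov, Mianjy and Srebro [4] identified the central difficulty of CCA as a stochastic optimization problem. Its constraints depend on the unknown distribution, so unlike principal component analysis it is not the minimization of an average of per-sample losses. Their remedy is to estimate the whitening transformation as well, after which the problem does decompose.

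Problem (1) is linear CCA on one-hot vectors, whose second moment matrix is $\operatorname{diag}(p)$. Here, estimating the whitening transformation means estimating the density of the data, which is the task that multiview learning hopes to avoid.

One might hope to design a better loss. The loss could look at the raw inputs, carry any number of auxiliary parameters, use arbitrary regularizers, and be minimized in several stages. We prove that such designs still estimate the density: it can be decoded from their minimizers.

### 1.1 Notation

We identify functions on $\{1,\dots,n\}$ with vectors, and write $\mathbf 1$ for the all-ones vector. For a symmetric matrix $E$, let $D_E=\operatorname{diag}(E\mathbf 1)$. Let $\mathbb T$ be the space of symmetric $n\times n$ matrices whose entries sum to zero. The derivative with respect to $P$ in the direction $h\in\mathbb T$ is $\partial_h$. "Almost every" refers to Lebesgue measure on $P+\mathbb T$. The marginals of $P$ and $P'$ are $p$ and $p'$. We use

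$$\mathrm{TV}(p,q)=\frac12\sum_i|p_i-q_i|,\qquad \Delta(p,q)=\frac12\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},\qquad \chi^2(q\|p)=\sum_i\frac{q_i^2}{p_i}-1 .$$

By Cauchy–Schwarz, $\mathrm{TV}^2\le\Delta$.

### 1.2 Problem Formulation

Fix $1\le k\le n-2$ and $0<r<1/n^2$. Let $\mathcal P$ be the set of positive semidefinite (PSD) $n\times n$ matrices whose entries are at least $r$ and sum to one. Views that are i.i.d. given a common source have a PSD joint distribution. None of our bounds depends on $r$.

The eigenproblem $Pw=\rho D_Pw$ has eigenvalues $1=\rho_0>\rho_1\ge\dots\ge\rho_{n-1}\ge0$ and $D_P$-orthonormal eigenvectors $w_0=\mathbf 1,w_1,\dots,w_{n-1}$. Problem (1) is solved by $w_1,\dots,w_k$, and its value is $\rho_1+\dots+\rho_k$.

A **pipeline** consists of parameter sets $\Theta_1,\dots,\Theta_s$, real-valued losses $\ell_1,\dots,\ell_s$, and a read-out map. None of these depends on $P$. A **run** on $P$ is a sequence $\theta=(\theta_1,\dots,\theta_s)$ with

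$$\theta_j\in\operatorname*{argmin}_{\vartheta\in\Theta_j}\ \mathbb E_{(x,y)\sim P}\big[\ell_j(\theta_1,\dots,\theta_{j-1},\vartheta;x,y)\big],\qquad j=1,\dots,s. \tag{2}$$

We assume that these minima are attained. The read-out maps $\theta$ to features $f$ and numbers $c_1\ge\dots\ge c_k$. We require that, whenever $\theta$ is a run on $P$,

$$\mathbb E[f(x)]=0,\qquad \mathbb E[f(x)f(x)^\top]=I_k,\qquad \mathbb E[f(x)f(y)^\top]=\operatorname{diag}(c). \tag{3}$$

This is only a normalization. Given any $k$ features that are linearly independent modulo constants, one more stage can fit their $O(k^2)$ moments by squared loss. The read-out can then center, whiten and rotate them.

The **error** of a run is its population suboptimality $\sum_{l=1}^k(\rho_l-c_l)$. The error is zero exactly when each $f_l$ is an eigenvector with eigenvalue $c_l=\rho_l$. At the population level, the method of [4] is a two-stage pipeline with error zero.

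Section 3 concerns **definable** pipelines. Their sets and maps are described by first-order formulas over the reals that use $+,\times,<,\exp$ and constants. This covers every loss built from finitely many arithmetic operations, exponentials, logarithms, maxima and case distinctions, including ReLU and softmax networks of any size. The formula may depend arbitrarily on $n,k,x$ and $y$.

### 1.3 Related Work

The challenge of stochastic optimization for CCA goes back to [3]. Solutions other than explicit whitening [4] use repeated least-squares solves [13], coupled recursions [6], or objectives involving two independent samples [9]. In the nonlinear setting, alternating conditional expectations [7] and bootstrapping methods [14] iterate against a moving target, and spectral contrastive learning uses negative pairs [15]. These works analyze particular methods. We ask what all pipelines (2) have in common.

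Which statistics minimize an expected loss is the subject of property elicitation. Two of our ingredients originate there: the convexity of level sets [19], and the symmetry of second derivatives in Osband's principle [11, 19]. Lower bounds in that literature concern the *dimension* of the minimizer [8, 12, 17]. Our first two theorems allow any dimension and instead identify information that the minimizer must contain.

Balestriero et al. [5] recover a density from the Jacobian of an encoder trained with an anti-collapse term. Their argument uses the geometry of the input space and the form of that term. We assume neither.

We also borrow several classical ideas. Common randomness creates maximal correlation [22]. Degenerate Hessians give rise to flat leaves [16]. Lemma B.2 is a variant of Pontryagin's invariant subspace theorem [20]. The loss in Section 4 adapts Anderson's reduced-rank regression likelihood [1].

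### 1.4 Contributions

- Any pipeline with error at most $\epsilon$ on all of $\mathcal P$ yields a density estimate with total variation error at most $\sqrt{\rho_k+\epsilon}$ (Theorem 2.3). No regularity is needed.
- Any definable family of pipelines whose error vanishes almost everywhere yields a density estimate with asymptotic $\chi^2$ error at most $\rho_k/(1-\rho_k)$ (Theorem 3.4). This is our main technical result. It covers penalty weights tending to infinity, temperatures tending to zero, and randomized losses.
- A single exact definable loss with $m$ parameters determines all but $8m/n+8$ of the probabilities exactly (Theorem 3.5).
- An exact loss with $(k+1)n+k$ parameters exists (Proposition 4.1). In contrast, the CCA solution alone yields no density estimate (Proposition 4.2).

To our knowledge, these are the first results showing that per-sample objectives for multiview learning must be generative.

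## 2 Density Recovery from Approximate Pipelines for CCA

Let $\mathcal F(\theta)$ be the set of $P\in\mathcal P$ on which $\theta$ is a run. These are the distributions that remain possible once $\theta$ is known. We show that their marginals are close to each other.

**Lemma 2.1.** *The set $\mathcal F(\theta)$ is closed and convex.*

When two distributions with different marginals are mixed, the identity of the component becomes a new correlated feature.

**Lemma 2.2.** *Let $P,P'\in\mathcal P$ with $p\ne p'$, and let $\varphi=(p-p')/(p+p')$. Under $(P+P')/2$, the function $\varphi$ is centered and is orthogonal to every function with equal means under $p$ and $p'$. Moreover, $\varphi(x)$ and $\varphi(y)$ have correlation at least $\Delta(p,p')$.*

A run shared by $P$ and $P'$ is also a run on their mixture, where it misses this feature. This gives our first theorem.

**Theorem 2.3.** *Suppose that every run of a pipeline on every $P\in\mathcal P$ has error at most $\epsilon$. Then there is a map $\theta\mapsto\hat p(\theta)$ into distributions such that, for every $P\in\mathcal P$ and every run $\theta$ on $P$,*

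$$\mathrm{TV}(\hat p(\theta),p)^2\ \le\ \Delta(\hat p(\theta),p)\ \le\ \rho_k(P)+\epsilon .$$

All proofs are in the Appendix.

**Inexact minimization:** The proof uses only (3) and the convexity of $\mathcal F(\theta)$. The theorem therefore remains true if runs are defined by local minimizers, stationary points, or minimizers up to a fixed tolerance, as long as (3) holds.

## 3 Density Recovery from Consistent Pipelines for CCA

Theorem 2.3 has two weaknesses. It requires accuracy on every distribution. Also, when $\rho_k$ is near one, it allows $\hat p$ to put most of its mass on inputs that almost never occur. We now remove both weaknesses for methods whose bias can be driven to zero.

Consider pipelines indexed by $\lambda>0$, with a fixed number of stages, that are jointly definable in $\lambda$. Let $\operatorname{err}_\lambda(P)$ be the supremum of the error over runs on $P$. The family is **consistent** if $\operatorname{err}_\lambda(P)\to0$ as $\lambda\to\infty$ for almost every $P\in\mathcal P$.

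Break ties in (2) by any definable rule that depends only on $\lambda$ and the set of minimizers. Such a rule always exists. Call the resulting run $\theta_\lambda(P)$.

We first fix $\lambda$ and drop it from the notation. Let $K(P)\subseteq\mathbb T$ be the span of $\mathcal F(\theta(P))-P$, and let $\Pi(P)$ be the orthogonal projector onto $K(P)$. For $E\in K(P)$, define an operator on $\mathbb T$ by

$$R_Eh=(\partial_h\Pi)E. \tag{4}$$

These operators describe how the directions that the pipeline cannot see turn as $P$ moves. Minimization forces them to have a symmetric structure.

**Lemma 3.1.** *For a definable pipeline, there is a dense open definable subset of $\mathcal P$ on which $\theta$ and $\Pi$ are $C^1$ and the following hold.*

*(a) The map $\theta$ is constant near $P$ in $P+K(P)$.*

*(b) In some basis of $\mathbb T$, all $R_E$ with $E\in K(P)$ are block triangular with symmetric diagonal blocks.*

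*(c) If $s=1$, all $R_E$ map $\mathbb T$ into $K(P)^\perp$. They are self-adjoint there for an inner product $G$ that depends definably on $P$.*

Part (b) survives the limit $\lambda\to\infty$. Call a family of operators **symmetrizable on factors** if each of its composition factors, meaning each irreducible quotient of an invariant subspace, has an inner product in which the whole family is self-adjoint. Define the limiting set of compatible distributions by

$$\mathcal C(P)=\{P':\ \operatorname{dist}(P',\mathcal F(\theta_\lambda(P)))\to0\}.$$

**Lemma 3.2.** *For a consistent definable family, almost every $P$ has a neighborhood on which $\Pi_\lambda$ converges in $C^1$ to a projector $\Pi$. Define $K$ and $R_E$ from this limit. For almost every $P$:*

*(a) The set $\mathcal C(P)$ is convex, lies in $P+K(P)$, and contains a neighborhood of $P$ in that affine space. Every neighborhood of $\mathcal C(P)$ contains $\mathcal F(\theta_\lambda(P))$ for large $\lambda$.*

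*(b) Every $P'\in\mathcal C(P)$ has the same $\rho_1,\dots,\rho_k$ as $P$, and has $w_1(P),\dots,w_k(P)$ as corresponding orthonormal eigenvectors.*

*(c) The family $\{R_E:E\in K(P)\}$ is symmetrizable on factors.*

By the Courant–Fischer theorem, each distribution has a subspace of codimension $k$ on which no function has correlation above $\rho_k$. The key step is that a single such subspace serves all of $\mathcal C(P)$.

**Lemma 3.3.** *For a consistent definable family and almost every $P$, there is a subspace $H\subseteq\mathbb R^n$ of codimension $k$ such that*

$$\varphi^\top P'\varphi\le\rho_k(P)\,\varphi^\top D_{P'}\varphi\qquad\text{for all }\varphi\in H\text{ and }P'\in\mathcal C(P).$$

One of the linear equations defining $H$ has to exclude the constant function. Its coefficients give the density estimate.

**Theorem 3.4.** *For every consistent definable family of pipelines, there are maps $\theta\mapsto\hat p_\lambda(\theta)$ into distributions such that, for almost every $P\in\mathcal P$,*

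$$\limsup_{\lambda\to\infty}\ \chi^2\big(\hat p_\lambda(\theta_\lambda(P))\,\big\|\,p\big)\ \le\ \frac{\rho_k(P)}{1-\rho_k(P)}. \tag{5}$$

If there is only one loss, and it is exact and has far fewer parameters than $P$ has entries, then almost all of the density is recovered exactly.

**Theorem 3.5.** *Consider a definable pipeline with one stage and $\Theta_1\subseteq\mathbb R^m$, whose runs have error zero for almost every $P$. For almost every $P$ and every minimizer $\theta$ on $P$, there is a set of at most $8m/n+8$ inputs outside which all members of $\mathcal F(\theta)$ have the same marginal probabilities.*

**Generation:** By Cauchy–Schwarz, (5) implies that every set $S$ of inputs asymptotically receives mass at most $\sqrt{p(S)/(1-\rho_k)}$. Samples from the decoded distribution therefore avoid any set that real data avoid, however small a fraction of the input space the data occupy.

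**Randomized losses:** Suppose that the family depends measurably on a random seed, and that for each $P$ its error vanishes with probability one. By Fubini's theorem, almost every seed gives a consistent family. Theorem 3.4 then applies, with a decoder that knows the seed.

**Embedding width:** If the parameters consist of $d$ numbers per input, Theorem 3.5 leaves at most $8d+8$ probabilities undetermined, whatever $n$ and $\rho_k$ are.

## 4 Examples

We first show that a density model is also sufficient. Let the parameters be:

- a positive probability vector $q$;
- features $f_1,\dots,f_k$ that are centered and orthonormal under $q$;
- numbers $0<t_1\le\dots\le t_k$.

This parameter set does not depend on $P$. Define

$$\ell(q,f,t;x,y)=\sum_{l=1}^k\left[\frac{(f_l(x)-f_l(y))^2}{2t_l}+\log t_l-f_l(y)^2\right]+\frac1{q_y}-\log q_y+\sum_{i=1}^n\log q_i. \tag{6}$$

**Proposition 4.1.** *For every $P\in\mathcal P$, the expectation of (6) attains its minimum. Every minimizer has $q=p$, and the read-out $(f,c)$ with $c_l=1-t_l$ satisfies (3) with error zero.*

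Next we check that the density is not already implicit in the CCA solution.

**Proposition 4.2.** *Let $n\ge(k+1)(k+2)$ and $\eta>0$, and let $r$ be sufficiently small. Let $\hat p$ be any function of $(w_l,\rho_l)_{l\le k}$. On a set of $P\in\mathcal P$ that is not null,*

$$\rho_1\le\eta,\qquad \mathrm{TV}(\hat p,p)\ge\tfrac12-\eta,\qquad \chi^2(\hat p\|p)\ge1/\eta .$$

Up to rotation, the minimizer of the spectral contrastive loss is $(\sqrt{\rho_l}\,w_l)_{0\le l\le k}$ [15]. The conclusions of Theorems 2.3 and 3.4 therefore fail once a loss may see two independent samples.

## 5 Discussion

For nonlinear CCA, the whitening step of [4] cannot be designed away within expected-loss minimization. A method with either of the guarantees studied here must estimate the density or leave that framework. It can leave it by using negative pairs, batch statistics, a min-max objective, or an unbounded number of stages.

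The results have limits. They concern population minimizers, and the decoders need not be efficient. They do not cover a randomized method that has a fixed positive bias and also fails with positive probability. Finitely many steps of alternating conditional expectations from a random start are such a method. We do not know whether the constant in (5) is optimal, or whether the exceptional inputs in Theorem 3.5 can really occur.

## A Density Recovery from Approximate Pipelines for CCA

*Proof of Lemma 2.1.* For fixed $\theta$, each stage $j$ and each competitor $\vartheta\in\Theta_j$ impose one non-strict linear inequality on $P$. $\square$

*Proof of Lemma 2.2.* Write $\Delta=\Delta(p,p')$. Under the mixture, every function $g$ satisfies

$$\mathbb E[\varphi g]=\tfrac12(\mathbb E_pg-\mathbb E_{p'}g).$$

This proves the centering and the orthogonality. Taking $g=\varphi$ gives $\mathbb E[\varphi^2]=\Delta$ and, by the centering, $\mathbb E_p\varphi=-\mathbb E_{p'}\varphi=\Delta$.

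Since $P$ is PSD, Cauchy–Schwarz gives $\varphi^\top P\varphi\ge(\varphi^\top P\mathbf 1)^2=\Delta^2$. The same holds for $P'$. The correlation under the mixture is thus at least $\Delta^2/\Delta$. $\square$

*Proof of Theorem 2.3.* Let $\hat p(\theta)$ be the marginal $p'$ of a fixed member $P'$ of $\mathcal F(\theta)$. Take $P\in\mathcal F(\theta)$ with $p\ne p'$. By Lemma 2.1, $\theta$ is a run on $(P+P')/2$.

By (3), the features $f$ have mean zero under both $p$ and $p'$. By Lemma 2.2, replacing $f_k$ with $\varphi/\sqrt\Delta$ is feasible for (1) under the mixture. This raises the objective by at least $\Delta-c_k$, so $\Delta\le c_k+\epsilon$. Finally, (3) and eigenvalue interlacing give $c_k\le\rho_k(P)$. $\square$

## B Density Recovery from Consistent Pipelines for CCA

The real exponential field is o-minimal [21]. We use these standard consequences [10].

- A definable set is either nowhere dense and null, or has nonempty interior.
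- A definable map on an open set is $C^2$ on a dense open definable subset.
- A definable function of $\lambda$ is eventually monotone. A definable property of $\lambda$ is eventually true or eventually false.
- One can definably choose a point from each nonempty set in a definable family, making equal choices from equal sets.

We always discard the boundary of $\mathcal P$ and the distributions with a repeated eigenvalue. The latter lie in the zero set of a discriminant. That discriminant is not identically zero, as small perturbations of $\mathbf 1\mathbf 1^\top/n^2$ with uniform marginals show. At the remaining points, $\rho_l$ and $w_l$ are locally analytic once signs are fixed.

**Lemma B.1.** *Let $\Omega$ be open and definable.*

*(a) If $\Omega_\lambda$ is a definable family of dense subsets of $\Omega$, then almost every point has a neighborhood contained in $\Omega_\lambda$ for all large $\lambda$.*

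*(b) A uniformly bounded definable family $\psi_\lambda:\Omega\to\mathbb R$ converges locally uniformly on a dense open definable set. If each $\psi_\lambda$ is $C^1$, it converges locally in $C^1$ on such a set.*

*Proof.* (a) Any ball is covered by the countably many definable sets

$$\{P:\ P\in\Omega_\lambda\text{ for all }\lambda\ge N\},\qquad \{P:\ P\notin\Omega_\lambda\text{ for all }\lambda\ge N\},\qquad N\in\mathbb N.$$

One of them has interior in the ball, and by density it is of the first kind. So the points with the stated property form a dense open definable set, which has full measure.

(b) The pointwise limit $\psi$ exists by monotonicity. Fix $\delta>0$. The same covering argument shows that almost every point has a neighborhood on which $|\psi_\lambda-\psi|\le\delta$ for large $\lambda$. The points where this holds for every $\delta$ form a definable set of full measure. Convergence is locally uniform on its interior.

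Now apply this conclusion to $\arctan\partial_i\psi_\lambda$. Its limit cannot equal $\pm\pi/2$ on an open set, because the mean value theorem would then make $\psi_\lambda$ unbounded. So the derivatives converge locally uniformly on a dense open definable set. $\square$

*Proof of Lemma 3.1.* Let $\mathcal F_j(P)$ be the convex set of distributions on which $(\theta_1,\dots,\theta_j)(P)$ is a run of the first $j$ stages. Let $K_j(P)$ be the span of $\mathcal F_j(P)-P$. Then

$$\mathbb T=K_0\supseteq K_1\supseteq\dots\supseteq K_s=K.$$

We show by induction that, on a dense open definable set, $(\theta_1,\dots,\theta_j)$ is constant near $P$ in $P+K_j(P)$. This also makes $K_j$ constant there.

Let $L_j(P)$ be the symmetrized matrix of the values $\ell_j(\theta_1(P),\dots,\theta_j(P);x,y)$. Shrink the dense open set so that $L_j$ is $C^2$ and the form

$$G_j(h,h')=-\langle\partial_hL_j,h'\rangle,\qquad h,h'\in K_{j-1},$$

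has locally constant rank.

On a small ball $\mathcal B$ around $P$ in $P+K_{j-1}(P)$, the earlier parameters are fixed. The optimal value of stage $j$ on $\mathcal B$ is $V(P')=\langle L_j(P'),P'\rangle$. It is differentiable, and it is concave because it is a minimum of affine functions. A parameter is optimal at $P'$ exactly when its risk, as an affine function on $\mathcal B$, is the tangent of $V$ at $P'$.

It follows that $\nabla V$ is the restriction of $L_j$ to $K_{j-1}$. Hence $V$ is $C^3$ and $G_j=-\nabla^2V$ is PSD. It also follows that two points of $\mathcal B$ have the same minimizers if $\nabla V$ agrees at them, and have no common minimizer otherwise.

Thus $\mathcal F_j(P)\cap\mathcal B$ is a level set of $\nabla V$. By the constant rank theorem it is a manifold with tangent space $\ker G_j$. Since it is convex, it coincides near $P$ with $P+\ker G_j$. So $K_j=\ker G_j$, and the tie-breaking rule makes $\theta_j$ constant on this set. This completes the induction and proves (a).

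Shrink once more so that $\theta$ and $\Pi$ are $C^1$. Fix $E\in K(P)$. For $P'\in\mathcal B$, the vector $\Pi(P')E$ lies in the fixed space $K_{j-1}(P)$ and in the kernel of $\nabla^2V(P')$. Differentiating the first fact shows that $K_{j-1}$ is invariant under $R_E$. Differentiating the second gives

$$G_j(R_Eh,h')=\nabla^3V[h,E,h'],\qquad h,h'\in K_{j-1}.$$

The right side is symmetric in $h$ and $h'$. Also, $R_E$ vanishes on $K$ by (a). Hence $R_E$ preserves the flag $K_0\supseteq\dots\supseteq K_s$ and acts on each $K_{j-1}/K_j$ self-adjointly for the inner product $G_j$. This proves (b).

For (c), differentiating $\Pi^2=\Pi$ gives $\Pi(\partial_h\Pi)\Pi=0$. So $R_E$ maps into $K^\perp$, and we may take $G=G_1$. $\square$

*Proof of Lemma 3.2.* By Lemma B.1, almost every point lies in an open ball $\mathcal B$ on which Lemma 3.1 holds for all large $\lambda$ and $\Pi_\lambda\to\Pi$ in $C^1$. Write $\mathcal F_\lambda=\mathcal F(\theta_\lambda(P))$.

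(a) Within $(P+K_\lambda(P))\cap\mathcal B$, the set where $\theta_\lambda$ equals $\theta_\lambda(P)$ is closed by continuity. It is open by Lemma 3.1(a). Therefore

$$(P+K_\lambda(P))\cap\mathcal B\ \subseteq\ \mathcal F_\lambda\ \subseteq\ P+K_\lambda(P).$$

These inclusions and convexity pass to $\mathcal C(P)$. For each $P'$, the distance to $\mathcal F_\lambda$ is definable in $\lambda$ and so converges. Hence every subsequential limit of points of $\mathcal F_\lambda$ lies in $\mathcal C(P)$. Compactness of $\mathcal P$ gives the last claim.

(b) The read-outs of $\theta_\lambda(P)$ are bounded, by (3). Along a subsequence they converge to a solution with error zero, which is $(\pm w_l(P),\rho_l(P))_{l\le k}$. The identities (3) hold on $\mathcal F_\lambda$, so this limit satisfies them on $\mathcal C(P)$.

By Lemma B.1, $\operatorname{err}_\lambda\to0$ locally uniformly on an open set $\Omega$ of full measure. Approximating $P'\in\mathcal C(P)\cap\Omega$ by points of $\mathcal F_\lambda$ shows that the limit has error zero on $P'$. By continuity of eigenvalues, it remains to show that $\mathcal C(P)\cap\Omega$ is dense in $\mathcal C(P)$ for almost every $P$.

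For $v\in\mathbb T$, consider the map $P\mapsto P+\Pi(P)v$. Its Jacobian determinant is a polynomial in $v$ that equals one at $v=0$. It is therefore nonzero for almost every $(P,v)$. Where it is nonzero, preimages of null sets are null. By Fubini's theorem, for almost every $P$, almost every point of $P+K(P)$ avoids $\mathcal P\setminus\Omega$. By (a), this gives the required density.

(c) Let $E_1,\dots,E_N$ be a basis of $K(P)$. The operators $R_i^\lambda:h\mapsto(\partial_h\Pi_\lambda)\Pi_\lambda E_i$ converge to $R_{E_i}$. Let $A_i^\lambda$ be their block-diagonal parts in the basis of Lemma 3.1(b). These are symmetric matrices, and every product of them has the same trace as the corresponding product of the $R_i^\lambda$.

In particular, $\|A_i^\lambda\|_F^2=\operatorname{Tr}((R_i^\lambda)^2)$ is bounded. A subsequence converges to symmetric matrices $A_i$ whose products have the same traces as those of the $R_{E_i}$.

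In characteristic zero, finite-dimensional modules over an algebra that have the same character have the same composition factors [18, §7]. The composition factors of $(A_i)$ are restrictions of symmetric matrices to invariant subspaces. This proves (c). $\square$

The *index* of a symmetric form is its number of negative eigenvalues.

**Lemma B.2.** *Let $M$ be a nondegenerate symmetric form of index $k$ on a finite-dimensional real space. A family of $M$-self-adjoint operators that is symmetrizable on factors has a common invariant subspace of dimension $k$ on which $M$ is nonpositive.*

*Proof.* We induct on the dimension. By the Jordan–Hölder theorem, the hypothesis on factors passes to invariant subspaces and quotients. Take a minimal nonzero invariant subspace $U$. Its $M$-orthogonal complement $U^\perp$ is invariant, so $U\cap U^\perp$ is either $0$ or $U$.

In the first case, represent $M|_U$ by a symmetric operator in the inner product that $U$ has by hypothesis. This operator commutes with the family. Its eigenspaces are therefore invariant, so it is a nonzero scalar and $M$ is definite on $U$. Apply the induction hypothesis to $U^\perp$, and add $U$ if $M$ is negative on it.

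In the second case, $M$ induces a nondegenerate form of index $k-\dim U$ on $U^\perp/U$. Apply the induction hypothesis there and take the preimage. $\square$

*Proof of Lemma 3.3.* Write $\rho=\rho_k$, $w=w_k$, $M_E=\rho D_E-E$ and $M=M_P$. By Lemma 3.2(a,b),

$$M_Ew=0,\qquad w^\top D_Ew=0\qquad\text{for all }E\in K(P). \tag{14}$$

These identities hold at almost every point near $P$, and hence at all such points by continuity. The forms $M$ and $M_E$ descend to $\mathbb V=\mathbb R^n/\langle w\rangle$. There $M$ is nondegenerate of index $k$, with negative directions $w_0,\dots,w_{k-1}$. The operators $S_E=M^{-1}M_E$ on $\mathbb V$ are $M$-self-adjoint.

**Step 1: the family $S_E$ is symmetrizable on factors.** Differentiate $M_Pw=0$ and $M_{\Pi(P)E}w=0$ in a direction $h\in\mathbb T$, with $\rho$ and $w$ varying:

$$M_hw+M\partial_hw+(\partial_h\rho)D_Pw=0, \tag{15}$$

$$M_{R_Eh}w+M_E\partial_hw+(\partial_h\rho)D_Ew=0. \tag{16}$$

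Multiplying (15) by $w^\top$ gives $\partial_h\rho=-w^\top M_hw$. Multiplying (16) by $w^\top$ and using (14) then shows that $R_E$ maps $\mathbb T$ into

$$\mathcal N=\{h\in\mathbb T:\ \partial_h\rho=0\}.$$

Define $J:\mathcal N\to\mathbb V$ by $Jh=\partial_hw \bmod w$. For $h\in\mathcal N$, equations (15) and (16) give $MJR_Eh=-M_{R_Eh}w=M_EJh$. That is,

$$JR_E=S_EJ. \tag{17}$$

We check that $J$ is onto. For $h=e_ie_i^\top$ we have $M_hw=(\rho-1)w(i)e_i$. If $w(i)=0$, choose $j$ with $w(j)\ne0$. Then $h=e_ie_j^\top+e_je_i^\top$ gives $M_hw=w(j)(\rho e_j-e_i)$. Subtracting a multiple of $P$ puts $h$ in $\mathbb T$ without changing $M_hw$. So $h\mapsto M_hw$ maps $\mathbb T$ onto $\mathbb R^n$.

Given $\xi$, choose $h$ with $M_hw=-M\xi$. Then $h\in\mathcal N$ and $Jh=\xi\bmod w$. Thus $\mathbb V$ is a quotient of an invariant subspace of $\mathbb T$, and Lemma 3.2(c) applies.

**Step 2: the subspace.** Lemma B.2 gives an invariant, $M$-nonpositive subspace $N\subseteq\mathbb V$ of dimension $k$. Its $M$-orthogonal complement $N^\perp$ is $M$-nonnegative, since a negative vector there would extend $N$ to a nonpositive subspace of dimension $k+1$. Let $H$ be the preimage of $N^\perp$ in $\mathbb R^n$. It has codimension $k$.

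**Step 3: $H$ works on all of $\mathcal C(P)$.** Take $P'\in\mathcal C(P)$. Put $E=P'-P$ and $Q_t=M+tM_E$. By Lemma 3.2(a,b), $Q_t$ has index exactly $k$ for every $t\in[0,1]$.

Since $N$ is invariant under $S_E$, the spaces $N$ and $N^\perp$ are $Q_t$-orthogonal for every $t$. Let $U=N\cap N^\perp$. Then $Q_t$ induces forms on $N/U$ and $N^\perp/U$. At $t=0$ these are negative definite and positive definite respectively. Suppose that one of them first degenerates at $t_*<1$.

If the form on $N/U$ degenerates, choose a $Q_{t_*}$-null vector $\xi\in N\setminus U$. Then $Q_{t_*}$ is nonnegative on $N^\perp+\langle\xi\rangle$, which has codimension $k-1$. This contradicts index $k$.

Otherwise, some $\xi\in N^\perp\setminus U$ has $Q_{t_*}(\xi,\xi)=0<Q_0(\xi,\xi)$. For $t$ slightly above $t_*$, the form $Q_t$ is then nonpositive on $N+\langle\xi\rangle$, which has dimension $k+1$. But $Q_t$ is nondegenerate on $\mathbb V$ for all but finitely many $t$, so this again contradicts index $k$.

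Hence both forms stay definite on $[0,1)$. By continuity, $Q_1=\rho D_{P'}-P'$ is nonnegative on $H$. $\square$

*Proof of Theorem 3.4.* Take $P$ as in Lemmas 3.2 and 3.3. Since $M$ is negative definite on the span of $w_0,\dots,w_{k-1}$, this span is a complement of $H$. So there is a unique $z\in\mathbb R^n$ with

$$z\perp H,\qquad z^\top\mathbf 1=1,\qquad z^\top w_l=0\quad(1\le l<k).$$

Fix $P'\in\mathcal C(P)$ and put

$$M'=\rho D_{P'}-P',\qquad \varphi=z/p'-\mathbf 1,\qquad \gamma=\mathbb E_{p'}[\varphi^2].$$

Under $p'$, the function $\varphi$ is orthogonal to $w_0,\dots,w_{k-1}$. These are eigenvectors of $P'$ by Lemma 3.2(b).

We have $z^\top(\varphi-\gamma\mathbf 1)=0$. Hence $\xi=\varphi-\gamma\mathbf 1-\sum_{l=1}^{k-1}a_lw_l$ lies in $H$ for suitable coefficients $a_l$. Lemma 3.3 and $P'\succeq0$ give

$$0\le\xi^\top M'\xi=\varphi^\top M'\varphi-(1-\rho)\gamma^2-\sum_{l=1}^{k-1}(\rho_l-\rho)a_l^2\le\rho\gamma-(1-\rho)\gamma^2 .$$

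So $\gamma\le\rho/(1-\rho)$.

Let $\bar p$ be the positive part of $z$, normalized to sum to one. The positive part has mass at least one, so $\bar p_i^2\le z_i^2$ for each $i$. Therefore

$$\chi^2(\bar p\|p')\le\frac{\rho}{1-\rho}\qquad\text{for every }P'\in\mathcal C(P). \tag{18}$$

Now define $\hat p_\lambda(\theta)$ to be a distribution $q$ that minimizes $\max_{P'\in\mathcal F(\theta)}\chi^2(q\|p')$. This depends only on $\lambda$ and $\theta$. Since $P\in\mathcal F(\theta_\lambda(P))$,

$$\chi^2\big(\hat p_\lambda(\theta_\lambda(P))\,\|\,p\big)\le\max_{P'\in\mathcal F(\theta_\lambda(P))}\chi^2(\bar p\|p').$$

The function $P'\mapsto\chi^2(\bar p\|p')$ is continuous on $\mathcal P$. So Lemma 3.2(a) and (18) give (5). $\square$

The exact statement needs one more algebraic fact.

**Lemma B.3.** *For $W\in\mathbb R^{n\times n}$, the map $E\mapsto W^\top E+EW$ on symmetric matrices has rank at least $n\operatorname{rank}(W)/4$.*

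*Proof.* Work over $\mathbb C$ and put $A=W^\top$. On symmetric products of vectors, the map is $uv\mapsto(Au)v+u(Av)$. Split $\mathbb C^n$ into the nilpotent and invertible parts of $A$, of dimensions $n_0$ and $n_1$. Let $a$ be the rank of the nilpotent part. The map preserves the three resulting kinds of products, and we bound its rank on each.

On mixed products, it is invertible and has rank $n_0n_1$.

On products within the invertible part, its eigenvalues are $\mu_i+\mu_j$ for $i\le j$, where the $\mu_i$ are the nonzero eigenvalues of $A$. The pairs with sum zero form a bipartite graph, which has at most $n_1^2/4$ edges. So the rank is at least $n_1^2/4$.

For the nilpotent part, choose a Jordan basis with $Ae_i\in\{e_{i+1},0\}$, placing blocks of size one last. Let $i_1<\dots<i_a$ be the indices with $Ae_i\neq0$. For such an $i$ and any $j>i$, the image of $e_ie_j$ is $e_{i+1}e_j$, possibly plus $e_ie_{j+1}$. The first terms are distinct, and each second term has a larger gap between its indices than its first term. So these images are linearly independent.

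Their number is $\sum_t(n_0-i_t)$. This is at least $a^2/2$. It is also at least $a(n_0-a)$, because $i_t\le2t-1$. Averaging these bounds with weights $2/3$ and $1/3$ gives $an_0/3$.

In total, the rank is at least

$$n_0n_1+n_1^2/4+an_0/3\ \ge\ (n_0+n_1)(a+n_1)/4. \qquad\square$$

*Proof of Theorem 3.5.* Regard the pipeline as a constant family, so that (14)–(17) hold. The proof of Lemma 3.1 shows that all minimizers on $P$ have the same set $\mathcal F(\theta)\subseteq P+K$. Almost everywhere, the map $P\mapsto\theta(P)\in\mathbb R^m$ has locally constant rank, and its fiber lies in $\mathcal F(\theta)$. So $K$ has codimension at most $m$ in $\mathbb T$.

Work in $K^\perp$ with the inner product $G$ of Lemma 3.1(c). The derivative of $\rho$ vanishes on $K$. It is not identically zero, because $h\mapsto M_hw$ is onto. Let $h_0\in K^\perp$ be the $G$-normal to $\mathcal N\cap K^\perp$, scaled so that $\partial_{h_0}\rho=1$.

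Each $R_E$ is self-adjoint with range in $\mathcal N\cap K^\perp$, so $R_Eh_0=0$. With $\kappa=\partial_{h_0}w$, equation (16) becomes

$$D_Ew+M_E\kappa=0\qquad\text{for all }E\in K. \tag{19}$$

The vector $\kappa$ depends definably on $P$, so we may assume that it is $C^1$. Replace $E$ by $\Pi(P)E$ in (19) and differentiate along $h\in\mathcal N$:

$$D_{R_Eh}w+M_{R_Eh}\kappa+D_E\partial_hw+M_E\partial_h\kappa=0. \tag{20}$$

The map $J$ vanishes on $K$, so it maps $\mathcal N\cap K^\perp$ onto $\mathbb V$. Its kernel there is invariant by (17). By self-adjointness, the $G$-orthogonal complement $\mathcal N'$ of that kernel in $\mathcal N\cap K^\perp$ is also invariant. The restriction $J:\mathcal N'\to\mathbb V$ is an isomorphism.

For $h\in\mathcal N'$ and $\xi=\partial_hw$, equation (17) gives $R_Eh=J^{-1}M^{-1}M_E\xi$. Thus (20) has the form

$$D_E\xi=XM_E\xi+M_EY\xi,$$

with linear maps $X$ and $Y$ that do not depend on $E$. These vectors $\xi$ form a complement of $\langle w\rangle$. By (14) and (19), setting $Yw=-\kappa$ extends the identity to $\mathbb R^n$. Symmetrizing, with $W=(X^\top+Y)/2$, we obtain

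$$D_E=W^\top M_E+M_EW\qquad\text{for all }E\in K. \tag{21}$$

The matrices $E\in K$ with $E\mathbf 1=0$ form a subspace of codimension at most $m+n$ among symmetric matrices. For them, (21) reads $W^\top E+EW=0$. Lemma B.3 gives $\operatorname{rank}(W)\le4(m+n)/n$.

By (21), the diagonal matrix $D_E$ therefore has at most $8m/n+8$ nonzero entries for every $E\in K$. For a generic $E\in K$, the support of $E\mathbf 1$ contains all the other supports. Outside this set, the marginal is constant on $P+K$. $\square$

## C Examples

*Proof of Proposition 4.1.* Let $\Sigma$ be the covariance matrix of $f$ under $p$, and let

$$\Gamma=\tfrac12\mathbb E\big[(f(x)-f(y))(f(x)-f(y))^\top\big].$$

Both are positive definite. By interlacing, the eigenvalues of $\Sigma^{-1}\Gamma$ in increasing order are at least $1-\rho_1,\dots,1-\rho_k$. By Hadamard's inequality,

$$\sum_l\Big(\frac{\Gamma_{ll}}{t_l}+\log t_l\Big)\ge k+\log\det\Gamma\ge k+\log\det\Sigma+\sum_l\log(1-\rho_l). \tag{22}$$

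Let $\Lambda$ be the operator of multiplication by $p/q$ on $L^2(q)$. Write it in an orthonormal basis that begins with $\mathbf 1,f_1,\dots,f_k$. Its leading block has trace $1+\sum_l\mathbb E[f_l^2]$ and determinant $\det\Sigma$. Call the other diagonal block $\Lambda_2$. Fischer's inequality gives $\det\Lambda\le\det\Sigma\det\Lambda_2$, and $\operatorname{Tr}\Lambda_2-\log\det\Lambda_2\ge n-k-1$. Hence

$$\sum_i\Big(\frac{p_i}{q_i}+\log\frac{q_i}{p_i}\Big)-\sum_l\mathbb E[f_l^2]\ge n-k-\log\det\Sigma. \tag{23}$$

Add (22), (23) and Gibbs' inequality $-\sum_ip_i\log q_i\ge-\sum_ip_i\log p_i$. This gives

$$\mathbb E[\ell]\ge n+\sum_i(1-p_i)\log p_i+\sum_l\log(1-\rho_l).$$

Equality holds at $q=p$, $f_l=w_l$ and $t_l=1-\rho_l$.

At any minimizer, every inequality used is therefore tight. Gibbs' inequality forces $q=p$, so $f$ is centered and $\Sigma=I_k$. Then (22) forces $\Gamma=\operatorname{diag}(t)$ and $t_l=1-\rho_l$. Since $\mathbb E[f(x)f(y)^\top]=I_k-\Gamma$, the read-out satisfies (3) with error zero. $\square$

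*Proof of Proposition 4.2.* Split the inputs into two parts, each of size at least $(k+1)(k+2)/2$. On each part, choose the values of $f$ so that the monomials in $f$ of degree at most two are linearly independent. Center and whiten $f$ under the uniform distribution on each part.

Fix a small $\delta>0$. Let $p^{(i)}$ be the mixture of these two uniform distributions with weight $1-\delta$ on part $i$. Choose $\eta>\rho_1>\dots>\rho_k>\tau>0$. For any positive $p$ under which $f$ is centered and white, put

$$P=\tau\operatorname{diag}(p)+\operatorname{diag}(p)\Big[(1-\tau)\mathbf 1\mathbf 1^\top+\sum_l(\rho_l-\tau)f_lf_l^\top\Big]\operatorname{diag}(p).$$

This matrix has marginal $p$ and solution $(f_l,\rho_l)_{l\le k}$. If $\rho_1$ and then $r$ are small enough, the two matrices $P^{(i)}$ obtained from $p^{(i)}$ lie in the interior of $\mathcal P$.

The moment conditions are linear in $p$ and have full rank. They can therefore be solved smoothly near $p^{(i)}$ as $f$ varies. So the map from $P$ to its solution has a smooth right inverse through each $P^{(i)}$, and it is a submersion at both points.

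For every solution, $\hat p$ puts mass at least $1/2$ outside one of the two parts. So for some $i$, it does this for part $i$ on a non-null set of nearby solutions. The preimage of that set near $P^{(i)}$ is not null. On it, $p$ has mass at most $2\delta$ outside part $i$, which gives

$$\mathrm{TV}(\hat p,p)\ge\frac12-2\delta,\qquad \chi^2(\hat p\|p)\ge\frac1{8\delta}-1.$$

Taking $\delta$ small enough completes the proof. $\square$
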